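# The Price of Reserving: Tight Bounds on the Rent of a Fixed Memory Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does it cost to reserve memory before seeing the input? In the worst case, a factor that is superpolylogarithmic but subpolynomial. Memory summed over time can be counted in two ways. One counts the bits that a run holds, and this is what energy pays for. The other counts the bits that a program sets aside at each step for all inputs at once, and this is what the bounds of Beame and Kornerup measure. We determine the largest gap between the two for branching programs with re-readable input and words of polylogarithmic length. For runs of $M$ bit-steps it is

$$\exp\Big((1+o(1))\sqrt{\tfrac12\ln M\,\ln\ln M}\Big)$$

for sequential programs, and the same expression without the $\tfrac12$ for parallel ones. One fixed schedule serves every program at this overhead. An explicit Boolean function on $M^{O(1)}$ input words forces the overhead on every program, even with randomness and bounded error. It follows that lower bounds on reserved memory give energy floors in Bergach's model, for deterministic one-station machines with volatile storage, with no need for the per-input hypothesis of that model's rent bridge. The loss is the factor above, and no general transfer loses less, up to the $o(1)$.

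## 1 Introduction

A machine with volatile storage pays for each bit for as long as it holds it. Bergach [1] calls this charge *rent*, and derives energy floors from lower bounds on cumulative memory, the sum of memory over time.

There is a mismatch in that derivation. Rent is paid by one run. The cumulative memory of Beame and Kornerup [2] is the sum, over the levels of a branching program, of the logarithm of the level's width. That is the price of a reservation: each step is charged for the most that any input needs at that step. If different inputs peak at different times, a reservation can cost far more than any run.

For this reason the rent bridge [1, Theorem 1] assumes a lower bound that holds input by input. Bergach obtains one for sorting by reworking the proof in [2]. For matrix multiplication only the width bound is at hand, and [1, Corollary 1] states no energy floor. We ask how far the bridge can be improved. Can the per-input hypothesis be removed, and at what loss?

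A plain example shows the difficulty. A workshop books floor space a year ahead, for jobs whose sizes it will learn later. A job that needs a large room can wait for one, but its unfinished work must be kept somewhere while it waits. So the large bookings must sit inside medium ones, and those inside small ones. The calendar is a tree, and it must accommodate every tree of jobs. We compute what such a calendar costs, and show that rearranging the jobs cannot avoid the cost.

### 1.1 Results

Logarithms are to base 2. Put $\alpha=2$ for sequential programs and $\alpha=1$ for parallel ones, and define

$$\Lambda_\alpha(M)=2^{\sqrt{(\log M\,\log\log M)/\alpha}}.$$

Words have polylogarithmic length throughout.

- **The timetable (Section 3).** All runs of a program that use at most $M$ bit-steps can be simulated within one reservation of $M\Lambda_\alpha(M)^{1+o(1)}$ bit-steps (Theorem 1). The reservation does not depend on the program.

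- **The separation (Section 4).** An explicit Boolean function can be computed using $M$ bit-steps on every input. Yet any randomized program that computes it with probability $2/3$ must reserve $M\Lambda_\alpha(M)^{1-o(1)}$ (Theorem 2). The two theorems match, including the constant in the exponent.

- **The bridge (Section 5).** A lower bound $V_0$ on reserved memory gives an energy floor $p_{\min}\tau_0V_0/\Lambda_2(V_0)^{1+o(1)}$ for deterministic one-station machines with volatile storage. Here $p_{\min}$ is the least hold power and $\tau_0$ the least access time. The loss cannot be reduced, beyond the $o(1)$. For $n\times n$ matrix multiplication over a fixed finite field, the worst-case floor is $p_{\min}\tau_0\,n^{3-o(1)}$.

### 1.2 What kind of result this is

Theorems 1 and 2 are unconditional and are proved here in full. They concern general branching programs, which may compute anything between reads and may store information in any encoding. The hard function has $M^{O(1)}$ input words, of which a run reads only a small part. The statements about energy also use the machine model of [1] and one simulation lemma from it.

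The idea of one tree that contains all small trees comes from the study of parity games, and so does the form of our recursion. The new parts are its use for memory, the exact exponent, and a function that forces the tree on every algorithm. Section 6 credits the ingredients.

## 2 Two Bills for One Program

**The model in plain words.** A program moves through states, reads its input at will, and writes output that it never reads back. A state is charged the number of bits needed to name it. The first bill adds these charges along one run. The second charges each step for enough bits to name all its states.

**Definition 1 (Program).** A *program* over an alphabet $D$ is a finite directed graph whose nodes lie in levels $0,1,2,\dots$, with a single root at level 0. Each node other than a sink reads a list of input positions. For each list of answers it has one edge to the next level, which may carry output items. The root reads nothing.

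Every node $v$ has a positive integer *size* $|v|$, subject to three rules:

1. The root has size 1.
2. For every $b$, each level has at most $2^b$ nodes of size at most $b$.
3. Node $v$ reads at most $|v|$ positions.

A program is *sequential* if each node reads at most one position. Without that restriction it is *parallel*. A *randomized* program is a distribution over programs.

Rule 2 holds if the nodes of each level are named by distinct binary strings and each size exceeds the length of the name.

**Definition 2 (Used and reserved memory).** The memory *used* by $P$ on input $x$ is the sum $U(P,x)$ of the sizes of the nodes on its run.

Let $u_s$ be the least positive integer such that level $s$ has at most $2^{u_s}$ nodes, each reading at most $u_s$ positions. The sequence $(u_s)$ is the *profile* of $P$. The memory *reserved* by $P$ is $V(P)=\sum_s u_s$.

Giving every node of level $s$ the size $u_s$ is legal, so a reservation always pays for the runs. For a sequential program with $T$ levels and cumulative memory $\mathrm{CM}$ in the sense of [2],

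$$\max(T,\mathrm{CM})\le V\le T+\mathrm{CM}.$$

## 3 The Timetable: One Reservation Serves Every Run

**Theorem 1 (Timetable).** *Let $w=(\log M)^{O(1)}$, and let $P$ be a sequential ($\alpha=2$) or parallel ($\alpha=1$) program over at most $2^w$ letters. There is a program $Q$ of the same kind with*

$$V(Q)\le M\,\Lambda_\alpha(M)^{1+o(1)}$$

*that produces the output of $P$ on every input $x$ with $U(P,x)\le M$. The profile of $Q$ is bounded, level by level, by a sequence that depends only on $M$, $w$ and $\alpha$.*

The two exponents differ because a sequential run needs time to fill its memory.

**Lemma 1 (Sequential runs stay low).** *Let $P$ be sequential over at most $2^w$ letters, and let $\theta=\lceil\sqrt M\rceil$. There is a sequential $P'$ whose nodes have size at most $(w+2)\theta$ with the following property. Whenever $U(P,x)\le M$, the program $P'$ gives the same output as $P$ and $U(P',x)\le(w+2)M$.*

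*Proof.* Call a node *light* if its size is at most $\theta$, and *heavy* otherwise. A run that uses at most $M$ has fewer than $\theta$ heavy nodes.

Keep the light nodes and their sizes. Represent a heavy node by a pair: the last light node before it, and the answers received since. A node that reads nothing contributes a dummy answer. A pair with $\theta$ answers is made a sink.

A level has at most $2^\theta$ light nodes and at most $\theta\,2^\theta2^{w\theta}$ pairs, hence at most $2^{(w+2)\theta}$ nodes. So we may give every pair the size $(w+2)\theta$. This is at most $w+2$ times the size of the node it represents. ∎

**Thresholds.** In the sequential case, replace $P$ by $P'$ and put $M'=(w+2)M$ and $S=(w+2)\theta$. In the parallel case put $M'=S=M$. The runs we must simulate use at most $M'$, and their nodes have size at most $S$.

Let $n=\lceil\log M'\rceil$, and cut $P$ to its first $2^n$ levels. We have $n=(1+o(1))\log M$ and $\log S=(1/\alpha+o(1))n$.

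Let $\rho$ be the least power of two with $\rho\ge\sqrt n$. Let $N$ be least with $\rho^{N(N+1)/2}\ge S$. Define

$$K_0=1,\qquad K_i=\rho^{\,N-i+1}K_{i-1}\quad(1\le i\le N),$$

so that $K_N\ge S$. For large $M$ we have $N\le n$, and minimality of $N$ gives

$$N\log\rho\le\sqrt{2\log S\,\log\rho}+\log\rho=(1+o(1))\log\Lambda_\alpha(M).\tag{1}$$

**The simulation.** Number the nodes of the run $v_0,v_1,\dots$, and follow its sink by a terminal node of size 0.

The simulator has a stack of registers. Register $i$ holds a node of the run of size at most $K_i$, together with its position $c_i$. At the start only register 1 is open, and it holds the root. With register $i$ on top, one step is as follows.

> **Step**$(i)$. Make the reads of the node in register $i$ and find its successor. Write that successor into every register $j\le i$ for which its size is at most $K_j$. Leave the other registers unchanged. At the terminal node, do nothing.

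The steps are scheduled by a recursion that never looks at the input.

> **Advance**$(i,r)$. If $i=N$ or $2^r\le K_i$, perform Step$(i)$ exactly $2^{r+1}/K_{i-1}$ times. Otherwise:
> 1. Call Advance$(i,r-1)$.
> 2. Open register $i+1$ as a copy of register $i$, call Advance$(i+1,r)$, and discard register $i+1$.
> 3. Call Advance$(i,r-1)$.

We run Advance$(1,n)$. The $K_i$ are powers of two, so every call has $2^r\ge K_{i-1}$.

An open register only moves forward. Steps, openings and discards all preserve the following invariant: when register $i$ is on top, each $c_j$ with $j\le i$ is the last position up to $c_i$ whose node has size at most $K_j$.

An edge of the run may be examined many times, but edges are first examined in their order along the run. One counter therefore suffices to emit each edge's output exactly once.

For positions $a\le b$, write $\mathrm{wt}(a,b)=\sum_{a<c<b}|v_c|$.

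**Lemma 2 (Progress).** *Let the run have all node sizes at most $S$. Suppose that $|v_b|\le K_i$, that $|v_c|\ge K_{i-1}$ for $a<c<b$, and that $\mathrm{wt}(a,b)\le2^r$. If $c_i\ge a$ when Advance$(i,r)$ is called, then $c_i\ge b$ when it returns.*

*Proof.* We use induction on the recursion. Increasing $a$ preserves the hypotheses, so assume $c_i=a<b$.

Suppose $i=N$ or $2^r\le K_i$. Then all nodes in $(a,b]$ have size at most $K_i$. There are at most $2^r/K_{i-1}+1\le2^{r+1}/K_{i-1}$ of them, so the steps reach $b$.

Otherwise, let $a'$ be the last position in $[a,b]$ with $|v_{a'}|\le K_i$ and $\mathrm{wt}(a,a')\le2^{r-1}$. The first call brings $c_i$ to at least $a'$. If $a'=b$ we are done.

If not, let $b'\le b$ be the next position after $a'$ of size at most $K_i$. The nodes strictly between $a'$ and $b'$ have size above $K_i$, and total size at most $2^r$. So the second call brings $c_{i+1}$ to at least $b'$. By the invariant, $c_i\ge b'$.

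By the choice of $a'$ we have $\mathrm{wt}(a,b')>2^{r-1}$. Hence $\mathrm{wt}(b',b)<2^{r-1}$, and the third call reaches $b$. ∎

*Proof of Theorem 1.* The program $Q$ has one level per step, together with a root and a final sink. Its nodes are the possible contents of the open registers and the counter. Lemma 2, applied from the root to the terminal node, shows that $Q$ completes every run within the budget.

At a Step$(i)$, each open register has at most $2^{n+K_i+1}$ possible contents, and at most $K_i$ positions are read. That level therefore reserves $O(n^2K_i)$.

A call Advance$(i,r)$ is reached by $n-r$ halvings, with two choices each, interleaved with $i-1$ openings. So there are at most $2^{n-r}\binom{n-r+i-1}{i-1}$ such calls. Since $y^m/m!\le e^y$,

$$\binom{n-r+i-1}{i-1}\le\frac{(2n)^{i-1}}{(i-1)!}\le\rho^{\,i-1}e^{2n/\rho}\le\rho^{\,i-1}e^{2\sqrt n}.$$

The steps made directly by these calls reserve at most

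$$2^{n-r}\rho^{\,i-1}e^{2\sqrt n}\cdot\frac{2^{r+1}}{K_{i-1}}\cdot O(n^2K_i)=O\big(n^2\,2^n\rho^Ne^{2\sqrt n}\big).$$

There are $O(n^2)$ pairs $(i,r)$. The factors $n^4$, $e^{2\sqrt n}$ and $2^n/M$ are each $\Lambda_\alpha(M)^{o(1)}$. The theorem follows from (1). ∎

**In words.** The simulator tries each excursion into higher memory in whichever slot comes next. If the slot ends too soon, it falls back to the last state small enough to keep, and tries again later. The calendar of slots is the same for every program.

## 4 The Separation: Nested Loops Outgrow Every Reservation

Theorem 1 follows the given run step by step. A better algorithm might reorder the work, re-read the input, or store combinations of values. We now construct a function for which none of this helps.

**Theorem 2 (Separation).** *Fix the sequential ($\alpha=2$) or parallel ($\alpha=1$) model. For every large $M$ there are an explicit Boolean function $f$ of $M^{O(1)}$ words of $O(\log M)$ bits, and a distribution $\mu$ on its inputs, with the following properties.*

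*(a) Some program $P$ computes $f$ with $U(P,x)\le M$ for every $x$.*

*(b) Every randomized program that computes $f$ with probability at least $2/3$ under $\mu$ has expected reserved memory at least $M\Lambda_\alpha(M)^{1-o(1)}$.*

**Parameters.** Let $Z$ be a large power of two. For an integer $J\ge2$ put

$$\beta=2^{\lfloor\log J\rfloor},\qquad\lambda=4\beta,\qquad k_1=1,\qquad k_{i+1}=\beta^{\,J-i}k_i\quad(1\le i<J).$$

Thus $k_J=\beta^{J(J-1)/2}$. Choose the largest $J$ for which

$$k_J^\alpha\,2^{\lambda(J-1)}\le Z.$$

The logarithm of the left side is $(\alpha/2+o(1))J^2\log J$. By maximality of $J$, so is $\log Z$. Hence $\log\log Z=(2+o(1))\log J$, and

$$\beta^{J-1}=2^{(1+o(1))J\log J}=\Lambda_\alpha(Z)^{1+o(1)}.\tag{2}$$

Let $g=2\log Z+1$, and let $p$ be the least prime above $Z^{10}$.

**Loops.** A *shape* is a list $(a_1,\dots,a_{J-1})$ with entries in $\{2^1,\dots,2^\lambda\}$. It determines $Z_1=Z$ and $Z_{i+1}=Z_i/a_i$. Every $Z_i$ is a power of two and is at least $k_J^\alpha$.

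A shape defines lists of *rows*, each row having a *width*. We call these lists loops. An *$i$-loop* consists of a *body* followed by a *tail*.

- The tail is $g$ rows of width $4k_i$.
- For $i=J$, the body is $Z_J/k_J^\alpha+2$ rows of width $4k_J$.
- For $i<J$, the body is $a_i$ repetitions of the following: an $(i+1)$-loop, then a *spacer* of $2Z_{i+1}/k_i^\alpha+1$ rows of width $4k_i$.

Number the rows of the 1-loop $1,\dots,m$, and let $h_t$ be the width of row $t$. All rows of an $i$-loop have width at least $4k_i$.

The 1-loop contains $Z/Z_i$ copies of the $i$-loop. In each copy, the rows outside its inner loops contribute at most $16(g+3)Z_i$ to $\sum_th_t^\alpha$. Therefore

$$\sum_t h_t^\alpha\le16(g+3)JZ=O(Z\log^2Z).\tag{3}$$

In particular, $m$ and all the widths are at most $Z^2$.

**The function.** The alphabet is $\mathbb F_p$. The first $J-1$ letters give the exponents of a shape; a letter outside $\{1,\dots,\lambda\}$ is read as 1. The remaining letters form a table of cells $X[t,j,q]$, with $t,j\le Z^2$ and $q\in\mathbb F_p$.

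Put $q_{1,j}=0$ for all $j$, and define in $\mathbb F_p$

$$y_{t,j}=X[t,j,q_{t,j}]\quad(j\le h_t),\qquad q_{t+1,j}=\sum_{j'\le h_t}\frac{y_{t,j'}}{j+j'}\quad(j\le h_{t+1}).$$

The value of $f$ is the parity of $\sum_jy_{m,j}$, taken as a residue in $\{0,\dots,p-1\}$. Under $\mu$, the shape and all the cells are uniform and independent.

We call the $h_t$ cells $(t,j,q_{t,j})$ the *true cells* of row $t$. Every square submatrix of $(1/(j+j'))$ is a Cauchy matrix, and so is nonsingular.

**Lemma 3 (Each run is cheap).** *Some program of the given kind computes $f$ with $U(P,x)=O(Z\log^3Z)$ for every $x$.*

*Proof.* Read the shape and keep it, in $O(\log Z)$ bits. At row $t$, hold the vector $q_t$ and replace its entries by those of $y_t$. This takes $h_t$ nodes in the sequential model and one node in the parallel model. Each node has size $O(h_t\log Z)$. The passage from $y_t$ to $q_{t+1}$ is made on an edge. Now apply (3). ∎

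**Forgetting forces re-reading.** For the rest of the section, fix a deterministic program with profile $(u_s)$ and $V\le Z^2$. Say that an interval of levels *hits $k$ in row $t$* if, during those levels, the run reads at least $k$ distinct true cells of row $t$.

Call an input *good* if the following holds for all levels $s\le s'$, all $t\ge2$, and all $k\ge u_s$:

> $(*)$ If $[s,s']$ hits $k$ in row $t$, then during $[s,s'-1]$ the run reads more than $h_{t-1}-k$ true cells of row $t-1$.

**Lemma 4 (Prediction).** *For each shape, a uniform table gives a good input with probability at least $1-4/Z^2$.*

*Proof.* Fix $s,s',t,k$ and a node $v$ of level $s$. Consider the computation started at $v$, whether or not the real run visits $v$.

Condition on the cells of rows before $t-1$, which determine $q_{t-1}$. Condition next on every remaining cell except the true cells of row $t-1$. The values $y_{t-1,j}$ are still uniform and independent.

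Finally, condition on the answers that the computation from $v$ receives in levels $[s,s'-1]$. This fixes all its reads in $[s,s']$, of which there are at most $V$. The values $y_{t-1,j}$ that it has not read remain uniform and independent.

A violation of $(*)$ needs at least $k$ of those values to be unread. In that case any $k$ coordinates of $q_t$ are jointly uniform, by the Cauchy property. So any given $k$ of the reads are distinct true cells of row $t$ with probability at most $p^{-k}$.

There are at most $V^k$ choices of these reads, and at most $2^{u_s}\le2^k$ choices of $v$. The real run thus violates $(*)$ at $(s,s',t,k)$ with probability at most $(2Z^2/p)^k$. Summing over $k\ge1$ and the at most $Z^6$ triples $(s,s',t)$ gives at most $4Z^8/p\le4/Z^2$. ∎

**Dips and blocks.** Level $s$ is an *$i$-dip* if $u_s\le k_i$. An *$i$-block* is an interval that starts at an $i$-dip and ends just before the next one, or at the last level.

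The root's level is an $i$-dip for every $i$. So the $i$-blocks partition the levels, and the $(i+1)$-blocks refine that partition. Blocks depend only on the profile. Write $V(B)=\sum_{s\in B}u_s$.

The next three lemmas concern the run on a good input.

**Lemma 5 (Order).** *Let $[s,s']$ start at an $i$-dip and hit $k_i$ in row $t^*$ of an $i$-loop. Then it hits $k_i$ in every earlier row of that loop. For the rows $t\le t^*$ of the loop, let $\eta(t)$ be least such that $[s,\eta(t)]$ hits $k_i$ in row $t$. Then $\eta$ is strictly increasing, and*

$$\eta(t')-\eta(t)\ge(t'-t-1)\,k_i^{\alpha-1}\qquad(t<t'\le t^*).$$

*Proof.* Suppose $\eta(t+1)$ exists. By $(*)$, more than $h_t-k_i\ge3k_i$ true cells of row $t$ are read during $[s,\eta(t+1)-1]$. So $\eta(t)$ exists and is less than $\eta(t+1)$. Downward induction proves the first two claims, and they imply the inequality for $\alpha=1$.

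For $\alpha=2$, take a row strictly between $t$ and $t'$. Starting from $s$, fewer than $k_i$ of its true cells have been read by level $\eta(t)$, and more than $3k_i$ by level $\eta(t')$. A sequential program reads at most one cell per level. ∎

A program could spread the last rows of a loop over many blocks, carrying partial sums across the dips. The tail is there to make this too slow.

**Lemma 6 (One block does the work).** *Let an interval $I$ start at an $i$-dip and hit $k_i$ in the last row of an $i$-loop. Then, for some $i$-block $B$, the interval $B\cap I$ hits $k_i$ in the last row of the loop's body.*

*Proof.* Call the nonempty intervals $B\cap I$ *pieces*. Each piece starts at an $i$-dip. Let $t_0$ be the last row of the body, and suppose that no piece hits $k_i$ in row $t_0$. By Lemma 5, no piece hits $k_i$ in any of the rows $t_0,\dots,t_0+g$.

We show for $j=0,\dots,g$ that there are $2^j$ disjoint intervals, each a union of consecutive pieces and each hitting $k_i$ in row $t_0+g-j$. For $j=0$, take $I$.

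Let $I'$ be such an interval for some $j<g$. By $(*)$, it reads more than $3k_i$ true cells of the preceding row. Take the shortest initial sequence of its pieces that hits $k_i$ in that row. It reads fewer than $2k_i$ of those cells, since each piece reads fewer than $k_i$. The remaining pieces therefore also hit $k_i$ in that row. This splits $I'$ into two intervals for $j+1$.

At $j=g$ we have $2^g>Z^2\ge V$ disjoint nonempty intervals. The program has at most $V$ levels, a contradiction. ∎

**What a profile can hold.** The next definition refers only to the profile.

**Definition 3 (Hosting).** Let $B$ be an $i$-block, let $Y\in\{2^z:z\in\mathbb Z\}$, and let $\sigma=(a_i,\dots,a_{J-1})$. The block $B$ *hosts* $(Y,\sigma)$ if at least one of the following holds.

1. $V(B)\ge\beta^{J-i}\,Y$.
2. $i<J$, and at least $a_i/2$ of the $(i+1)$-blocks in $B$ host $\big(Y/a_i,(a_{i+1},\dots,a_{J-1})\big)$.

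**Lemma 7 (Work forces hosting).** *If an $i$-block $B$ hits $k_i$ in the last row of the body of an $i$-loop, then $B$ hosts $\big(Z_i,(a_i,\dots,a_{J-1})\big)$.*

*Proof.* We use downward induction on $i$. Let $s$ be the first level of $B$, and take $\eta$ from Lemma 5.

For $i=J$, the values of $\eta$ at the first and last rows of the body differ by at least $Z_J/k_J$. Every level of $B$ after $s$ reserves more than $k_J$. So $V(B)\ge Z_J$, which is case 1.

Now let $i<J$. For $c=1,\dots,a_i$, let $b_c$ be the last row of the body of the $c$-th inner loop. Let $d_c$ be the first row of the spacer that follows that inner loop.

By $(*)$, the interval $I_c=[s,\eta(d_c)]$ reads more than $4k_{i+1}-k_i\ge k_{i+1}$ true cells of the inner loop's last row. It also starts at an $(i+1)$-dip. Lemma 6 gives an $(i+1)$-block $B_c$ such that $B_c\cap I_c$ hits $k_{i+1}$ in row $b_c$. This block meets $B$, so it lies in $B$. By induction it hosts $\big(Z_{i+1},(a_{i+1},\dots,a_{J-1})\big)$.

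If at least $a_i/2$ of the blocks $B_c$ are distinct, case 2 holds. Suppose that fewer are.

Let $e_c$ be the last level of $B_c\cap I_c$. Since $k_{i+1}\ge k_i$, we have $\eta(b_c)\le e_c\le\eta(d_c)$. At least $2Z_{i+1}/k_i^\alpha$ rows lie strictly between $d_c$ and $b_{c+1}$. Lemma 5 therefore gives

$$e_{c+1}-e_c\ge\eta(b_{c+1})-\eta(d_c)\ge2Z_{i+1}/k_i.$$

The $e_c$ increase and blocks are intervals. Hence $B_c=B_{c+1}$ for at least $a_i/2$ values of $c$. For each such $c$, the interval $(e_c,e_{c+1}]$ contains no $(i+1)$-dip. These intervals are disjoint, so

$$V(B)\ge\frac{a_i}{2}\cdot\frac{2Z_{i+1}}{k_i}\cdot k_{i+1}=\beta^{J-i}Z_i.$$

This is case 1. ∎

**Lemma 8 (Hosting is expensive).** *For an $i$-block $B$ and uniformly random $\sigma$, define*

$$\Phi_i(B)=\sum_Y Y\cdot\Pr_\sigma\big[B\text{ hosts }(Y,\sigma)\big],$$

*where $Y$ ranges over $\{2^z:z\in\mathbb Z\}$. Then $\Phi_i(B)\le2(J-i+1)\,\beta^{-(J-i)}\,V(B)$.*

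*Proof.* The powers of two that are at most $y$ sum to at most $2y$. So case 1 of Definition 3 contributes at most $2\beta^{-(J-i)}V(B)$. This settles $i=J$.

For $i<J$, write $\sigma=(a,\sigma')$. Let $\nu(Y',\sigma')$ be the number of $(i+1)$-blocks in $B$ that host $(Y',\sigma')$. Substitute $Y=aY'$. Case 2 then contributes at most

$$\frac1\lambda\,\mathbb E_{\sigma'}\sum_{Y'}Y'\sum_{\substack{a\in\{2^1,\dots,2^\lambda\}\\ a\le2\nu(Y',\sigma')}}a\;\le\;\frac4\lambda\sum_{Y'}Y'\,\mathbb E_{\sigma'}\,\nu(Y',\sigma')\;=\;\frac1\beta\sum_{B'}\Phi_{i+1}(B'),$$

where $B'$ ranges over the $(i+1)$-blocks in $B$. By induction this is at most $2(J-i)\beta^{-(J-i)}V(B)$. Add the two contributions. ∎

*Proof of Theorem 2.* We first show that every deterministic program satisfies

$$\Pr_\mu[\text{the output is correct}]\le\frac12+\frac5{Z^2}+\frac{2J\,V}{\beta^{J-1}Z}.\tag{4}$$

If $V>Z^2$ this is trivial, because $Z\ge\beta^{J-1}$. Assume $V\le Z^2$. A correct run falls into at least one of three cases.

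*The input is not good.* By Lemma 4, this has probability at most $4/Z^2$.

*The run leaves a true cell of row $m$ unread.* Condition on the shape, on all cells except the true cells of row $m$, and on the answers received by the run. The output is now fixed, while $\sum_jy_{m,j}$ is uniform. So this case contributes at most $1/2+1/(2p)$.

*The input is good and the run reads all true cells of row $m$.* Apply Lemma 6 to the interval of all levels, and then Lemma 7. Some 1-block hosts $\big(Z,(a_1,\dots,a_{J-1})\big)$. By Lemma 8, the probability of this over the shape is at most

$$\sum_B\frac{\Phi_1(B)}Z\le\frac{2J\,V}{\beta^{J-1}Z}.$$

Adding the three cases proves (4). The bound is linear in $V$, so it holds for randomized programs with $V$ replaced by its expectation. For large $Z$, success probability $2/3$ therefore requires

$$\mathbb E\,V\ge\frac{\beta^{J-1}Z}{16J}.$$

Given $M$, let $Z$ be the largest power of two with $Z\log^CZ\le M$, for a sufficiently large constant $C$. Lemma 3 gives (a). Part (b) follows from (2), since $J$ and $M/Z$ are polylogarithmic in $M$. The input has $O(Z^{14})$ letters. ∎

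**In words.** The input chooses the trip counts of some nested loops, and every choice obeys the same small bound on used memory. A reservation can separate the inner loops by dips, but must then provide for many trip counts. Or it can stay high between them, and pay for all the spacers at the higher rate. The thresholds $k_i$ make both options equally expensive at every depth.

## 5 The Bridge: Width Bounds Become Energy Floors

We now take a deterministic machine in the sense of [1, Definition 1], with $w$-bit words and one station. Its *action* $\mathsf A(x)$ is the number of live bits integrated over time. If all its working levels are volatile, with hold power at least $p_{\min}>0$, then its energy is at least $p_{\min}\mathsf A(x)$.

We use the following consequence of [1, Lemma 3].

> If such a machine computes $f$, then so does a leveled branching program with at most one query per level. Within each level its nodes are encoded by distinct pairs of strings, apart from one empty node. On input $x$, the encodings along the run have total length at most $3\mathsf A(x)/\tau_0$, and the last output appears within $2\mathsf A(x)/\tau_0$ levels.

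**Corollary 1 (Width bridge).** *Suppose that every sequential program computing $f$ with probability at least $\delta>0$ under a distribution $\mu$ has $V\ge V_0$. Let $w=(\log V_0)^{O(1)}$. Then every deterministic one-station machine computing $f$ on volatile working levels pays*

$$E\ge p_{\min}\,\tau_0\,\frac{V_0}{\Lambda_2(V_0)^{1+o(1)}}$$

*on a set of inputs of $\mu$-probability greater than $1-\delta$.*

*Proof.* For an integer $b\ge1$, let $G_b$ be the set of inputs with $\mathsf A(x)\le\tau_0b$. Cut the branching program above after level $2b+1$, and add a root that reads nothing.

A level has at most $2^{2\ell+2}$ nodes with encodings of length at most $\ell$. So we may give a node of length $\ell$ the size $2\ell+2$. On $G_b$, the resulting program is correct and uses at most $6b+2(2b+2)+1\le15b$.

Theorem 1 gives a program that is correct on $G_b$ and reserves at most $b\,\Lambda_2(b)^{1+o(1)}$. For a suitable $b=V_0/\Lambda_2(V_0)^{1+o(1)}$, this is less than $V_0$. Hence $\mu(G_b)<\delta$. ∎

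**Corollary 2 (The loss is necessary).** *For every large $M$, some function satisfies the hypothesis of Corollary 1 with $\delta=2/3$, $w=O(\log M)$ and $V_0=M\Lambda_2(M)^{1-o(1)}$, and yet is computed by a deterministic one-station machine with $\mathsf A(x)\le\tau_0M$ on every input.*

*Proof.* Take the sequential function of Theorem 2. We must implement the program of Lemma 3 on a machine.

Put $h=\max(h_t,h_{t+1})$. The map $y_t\mapsto q_{t+1}$ is multiplication by a Hankel matrix, so it reduces to one polynomial product over $\mathbb F_p$. A word RAM performs this product, and the reads of row $t$, in $h\log^{O(1)}Z$ time and space [15].

Keep the live storage as an input buffer and an initial segment of memory that includes the registers. This makes the state self-describing, as [1] requires. Execute each instruction by a constant number of fires separated by holds of length $\tau_0$.

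By (3), the action is $\tau_0Z\log^{O(1)}Z$. This is at most $\tau_0M$ when the constant $C$ in the proof of Theorem 2 is large enough. ∎

**Corollary 3 (Matrix multiplication).** *Fix a finite field, and let each word hold one matrix entry, with $w=\Theta(\log n)$. Every deterministic one-station machine that multiplies $n\times n$ matrices on volatile working levels pays*

$$E\ge p_{\min}\,\tau_0\,n^{3-o(1)}$$

*on some input.*

*Proof.* We use [2, Theorem 6.9] in a weakened form: a branching program of length $T$ for this problem has $T=\Omega(n^3/\log n)$ or $\mathrm{CM}=\Omega(n^6/T)$. In either case $V\ge\max(T,\mathrm{CM})=\Omega(n^3/\log n)$. Apply Corollary 1 with $\delta=1$ and the uniform distribution. ∎

The schoolbook algorithm has action $O(\tau_0n^3\log n)$, so the exponent 3 is exact.

**In words.** A width bound does constrain individual runs, and its proof need not be reopened to show this. A particular problem may allow a sharper argument, as sorting does in [1]. Corollary 2 marks the limit of any argument that knows only the value of the width bound.

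## 6 Related Work

*Cumulative memory.* Alwen and Serbinenko [3] introduced the measure and charge it along an execution. Beame and Kornerup [2] proved lower bounds for the width form in general branching programs. The closest work is Bergach's [1], which identifies the difference between the two forms and overcomes it for sorting. We know of no earlier general simulation between them with subpolynomial overhead, and of no earlier superpolylogarithmic separation.

*Universal trees.* Small trees containing all trees of a given height and number of leaves underlie the parity game algorithm of Jurdziński and Lazić [4]. Czerwiński et al. [5] proved a quasipolynomial lower bound on their size. The half, full, half pattern of Advance is that of Lehtinen, Parys, Schewe and Wojtczak [6]. Lemma 8 is a weighted, average-case relative of the bound in [5]. In our setting depth has a price and an algorithm may merge subtrees by staying high. Balancing those costs produces the exponent.

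*Schedules chosen without foresight.* Luby, Sinclair and Zuckerman [7] restart a randomized computation on a universal schedule with logarithmic overhead. Green paging [8] minimizes cache size integrated over time, with a logarithmic competitive ratio. There, evicted data survive in a backing store. Here, all retained state is charged, which is why the reservations must nest.

*Time and space.* The union bound over the nodes of a level in Lemma 4 is the method of Borodin and Cook [9]. Matrices with nonsingular minors were used for time–space tradeoffs by Tompa [10], and rank arguments for branching programs by Abrahamson [11]. The doubling in Lemma 6 follows the analysis of stacked superconcentrators by Lengauer and Tarjan [12]. Our tables play the part of the random oracle in graph labeling, and tracking true cells follows the pebbling reductions of [13, 3]. Functions that force memory to stay high for a long time are studied in [14].

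## 7 Open Problems

(1) **Short inputs.** Does the separation hold for a function with at most $M$ input words? (2) **Natural problems.** Is there a familiar problem whose reserved and used memory differ by more than a polylogarithmic factor? (3) **The second term.** Our bounds agree on the leading term of the exponent. What is the next one?

## 8 Conclusion

For branching programs with polylogarithmic words, the worst-case price of reserving memory in advance is $\Lambda_\alpha(M)^{1+o(1)}$. This settles how far the one-station rent bridge of [1] can be generalized. Its per-input hypothesis can be replaced by a plain width bound at the cost of that factor, and nested loops with input-dependent trip counts show that the factor must be paid.
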